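# Toward a Simple Convergence Proof for Secure and Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the convergence theorem of Yan *et al.* on secure and private over-the-air federated learning (SP-OTA-FL). We write the new global model as a weighted average of single-device updates, so that only one device has to be analyzed. For that device, the classical three-point argument compares the local loss after a gradient step with the local loss at the global optimum, and the loss at the current model cancels. The theorem follows with its original constants and its full range of learning rates, without any auxiliary lemma. We also show that the bound can hold with equality, and we restore an initialization term that is missing from the associated optimality gap.

**Index Terms.** Federated learning, over-the-air computation, channel-weighted aggregation, convergence analysis, three-point inequality.

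## I. Introduction

In over-the-air federated learning (FL), devices send their gradients at the same time and the wireless channel adds them up. The noise in this sum slows training, but it also conceals the gradients from the base station (BS) and from eavesdroppers. Yan *et al.* [1] exploited this effect in the SP-OTA-FL framework, where some devices upload gradients and others transmit jamming noise. Their main result [1, Theorem 1] bounds the change in the mean squared distance to the optimal model over one round, and it supplies the objective of their scheduling problem. The framework builds on [2] and was developed further in [3], [4].

The proof in [1] follows a common pattern. It expands the squared distance, bounds the squared gradient by a loss gap, and regroups the resulting losses. Such an argument appears for stochastic gradient descent (SGD) in [5]. The authors of [6] and [7] analyzed FL with heterogeneous data under unbiased and biased device selection, respectively. The closest general SGD result known to us is [8, Corollary 3.3]. It treats uniform sampling, has the same contraction factor and maximal learning rate, and also relies on bounding the gradient by a loss gap. For biased over-the-air aggregation, the work of [9] passed through the minimizer of a reweighted objective and obtained a bound of a different form.

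### A. Contributions

- We prove [1, Theorem 1] directly from its assumptions. The proof consists of one chain of inequalities for a single device, one variance computation and one average.
- We show that the resulting bound is attained, and we derive a corrected form of [1, Corollary 1].

The tools are classical. The single-device estimate is the three-point inequality for a gradient step; see [10, Lemma 2.3], and [11] for the strongly convex form. We derive it in full and claim no novelty for it. Our contribution is the reduction to a single device, after which this inequality replaces most of the original argument.

### B. Organization

Section II describes the model. Section III states the results and compares the proof with earlier ones, and Section IV concludes. Appendix A contains the entire proof of the main theorem, and Appendix B treats the optimality gap.

## II. System Model and Preliminaries

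We keep the notation of [1] and write $\|\cdot\|$ for the Euclidean norm.

### A. Federated Learning

Each of $N$ devices has a differentiable loss $L_n:\mathbb R^d\to\mathbb R$, and the global loss is $L=\frac1N\sum_{n=1}^N L_n$. The minimizers of $L$ and $L_n$ are denoted by $\boldsymbol m^*$ and $\boldsymbol m_n^*$; they exist under Assumption 3 below. Data heterogeneity is measured by

$$
\Gamma=\frac{\theta d}{2}\max_n\|\boldsymbol m^*-\boldsymbol m_n^*\|_\infty^2, \tag{1}
$$

where $\theta$ is the smoothness constant of Assumption 2. Training starts from a fixed model $\boldsymbol m^0$.

### B. SP-OTA-FL Update

Round $t$ has a nonempty set $\mathcal K^t$ of uploaders and a disjoint set $\mathcal J^t$ of jammers. Uploader $n$ computes a stochastic gradient $\boldsymbol g_n^t$ at the current model $\boldsymbol m^t$. Let $p_{n,B}^t>0$ be the channel gain from device $n$ to the BS multiplied by the square root of its transmit power, and set

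$$
H^t=\sum_{n\in\mathcal K^t}p_{n,B}^t,\qquad w_n^t=\frac{p_{n,B}^t}{H^t}.
$$

With learning rate $\tau^t$ and gradient normalization constant $G$, the BS computes

$$
\boldsymbol m^{t+1}=\boldsymbol m^t-\tau^t\Big(\sum_{n\in\mathcal K^t}w_n^t\boldsymbol g_n^t+\frac{G}{H^t}\boldsymbol r^t\Big),
\qquad
\boldsymbol r^t=\sum_{k\in\mathcal J^t}\frac{p_{k,B}^t}{\sqrt d}\boldsymbol e_k^t+\boldsymbol r_B^t. \tag{2}
$$

Here $\boldsymbol e_k^t\sim\mathcal N(0,\mathbf I_d)$ is a jamming signal and $\boldsymbol r_B^t\sim\mathcal N(0,\sigma_B\mathbf I_d)$ is the receiver noise.

As in [1], expectations are taken over the stochastic gradients and the noise, with the channels and schedules held fixed. The receiver noise, the family of jamming signals, and the tuple $(\boldsymbol m^t,(\boldsymbol g_n^t)_n)$ are mutually independent. No independence is needed among the uploaders or among the jammers.

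## III. Convergence Analysis

### A. Assumptions

**Assumption 1.** The stochastic gradients are unbiased and have bounded variance:

$$
\mathbb E[\boldsymbol g_n^t\mid\boldsymbol m^t]=\nabla L_n(\boldsymbol m^t),\qquad
\mathbb E\|\boldsymbol g_n^t-\nabla L_n(\boldsymbol m^t)\|^2\le\vartheta^2 .
$$

**Assumption 2.** Every $L_n$ is $\theta$-smooth: for all $\boldsymbol x,\boldsymbol y$,

$$
L_n(\boldsymbol y)-L_n(\boldsymbol x)\le\langle\nabla L_n(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\theta2\|\boldsymbol y-\boldsymbol x\|^2 .
$$

**Assumption 3.** Every $L_n$ is $\rho$-strongly convex with $\rho>0$: for all $\boldsymbol x,\boldsymbol y$,

$$
L_n(\boldsymbol y)-L_n(\boldsymbol x)\ge\langle\nabla L_n(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\rho2\|\boldsymbol y-\boldsymbol x\|^2 .
$$

These are the assumptions of [1], except that its bound on $\mathbb E\|\boldsymbol g_n^t\|$ is not needed.

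### B. One-Round Bound

**Theorem 1** ([1, Theorem 1])**.** *Under Assumptions 1–3, let $\varrho>0$ and $1/\varrho\le\tau^t\le1/\theta$. Then*

$$
\mathbb E\|\boldsymbol m^{t+1}-\boldsymbol m^*\|^2\le(1-\rho\tau^t)\,\mathbb E\|\boldsymbol m^t-\boldsymbol m^*\|^2+(\tau^t)^2\big(2\varrho\Gamma+\vartheta^2+G^2\Psi^t\big), \tag{3}
$$

*where*

$$
\Psi^t=\frac{N\sum_{k\in\mathcal J^t}(p_{k,B}^t)^2+d\sigma_B}{(H^t)^2}. \tag{4}
$$

*More generally, (3) holds for every $0<\tau^t\le1/\theta$ if the term $2\varrho(\tau^t)^2\Gamma$ is replaced by $2\tau^t\Gamma$.*

*Proof:* See Appendix A. ∎

The idea is that a gradient step on $L_n$ cannot end below the minimum of $L_n$, and this minimum is at most $\Gamma$ below $L_n(\boldsymbol m^*)$. This gives the same bound for every uploader. The channel weights then disappear on averaging.

**Remark 1.** Equality can hold in (3). Take $d=1$, $N=2$, $L_1(m)=\frac\theta2(m-1)^2$ and $L_2(m)=\frac\theta2(m+1)^2$, so that $\rho=\theta$, $m^*=0$ and $\Gamma=\theta/2$. Let device 1 be the only transmitter, with gradient errors $\pm\vartheta$ of equal probability. For $m^0=1$ and $\tau^0=1/\varrho$, both sides of (3) at $t=0$ equal $1+(\tau^0)^2(\vartheta^2+G^2\Psi^0)$.

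### C. Comparison with Earlier Proofs

Table I shows what becomes of each part of the proof in [1].

**Table I: Parts of the original proof and their replacements**

| In [1] | In Appendix A |
|---|---|
| Two auxiliary aggregated gradients, with a lemma on their difference (Lemma 4, Appendix D) | Not needed; Assumption 1 is applied as stated |
| The quoted inequality $\lVert\nabla L_n\rVert^2\le2\theta(L_n-\min L_n)$ | Not needed; Assumption 2 is applied to the step itself |
| Weighted estimates of two terms $A$ and $B$, followed by regrouping | The unweighted chain (5) |
| A remainder $D$, split again and bounded by a sign argument | Does not arise |
| A heterogeneity lemma imported from [2] (Lemma 5) | Proved in the last line of (5) |
| The noise term $C$ | Retained as (7) |

The remainder $D$ comes from the quoted gradient inequality, which is also the tool used in [5] and [8]. That inequality expresses the descent of a step of size $1/\theta$. Using it for a step of size $\tau^t$ leaves a multiple $2\tau^t(1-\theta\tau^t)$ of the current loss to be dealt with. Using the descent of the step of size $\tau^t$ leaves nothing. Unlike the approach of [9], the proof also needs no reweighted objective, additional minimizer or co-coercivity inequality.

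### D. Optimality Gap

**Corollary 1.** *Under Assumptions 1–3, let $\tau^t=2/(\rho t+2\theta)$, $T\ge1$ and $V=\vartheta^2+G^2\max_{t<T}\Psi^t$. Then*

$$
\mathbb E[L(\boldsymbol m^T)]-L(\boldsymbol m^*)\le\frac{2\theta V}{\rho(\rho T+2\theta)}+\frac{\theta\Gamma}{\rho}+\frac{2\theta^3\|\boldsymbol m^0-\boldsymbol m^*\|^2}{(\rho T+2\theta)^2}.
$$

*Proof:* See Appendix B. ∎

**Remark 2.** The bound printed in [1, Corollary 1] has the same first term, twice the second term, and no third term. An initialization term is lost in the last equality of its proof, and such a term is necessary.

To see this, take $N=1$, $d=2$ and $L(\boldsymbol m)=\frac12m_1^2+m_2^2$, so that $\rho=1$, $\theta=2$ and $\Gamma=0$. Use exact gradients, $\boldsymbol m^0=(1,0)$, $G=p_{1,B}^t=1$, $\sigma_B=0.01$ and $T=1$. The printed bound equals $0.016$, whereas convexity gives $\mathbb E[L(\boldsymbol m^1)]\ge L(\tfrac12,0)=0.125$. This omission does not affect Theorem 1.

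## IV. Conclusion

We have reduced the convergence theorem of SP-OTA-FL to a statement about one gradient step on one device. The resulting proof uses the assumptions directly, keeps every constant, and gives a bound that can be attained. Iterating it yields a corrected optimality gap whose heterogeneity term is half of the one stated in [1].

## Appendix A: Proof of Theorem 1

Fix a round with $0<\tau^t\le1/\theta$ and omit the superscript $t$. Since the weights sum to one, (2) can be written as

$$
\boldsymbol m^{t+1}=\sum_{n\in\mathcal K}w_n\boldsymbol u_n,\qquad \boldsymbol u_n=\boldsymbol m-\tau\boldsymbol g_n-\frac{\tau G}{H}\boldsymbol r .
$$

The squared norm is convex, so it suffices to bound $\mathbb E\|\boldsymbol u_n-\boldsymbol m^*\|^2$ for each uploader $n$.

*The exact step.* Put $\boldsymbol q=\nabla L_n(\boldsymbol m)$ and $\boldsymbol v=\boldsymbol m-\tau\boldsymbol q$. Assumption 2 gives

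$$
L_n(\boldsymbol m)-L_n(\boldsymbol v)\ge\tau\Big(1-\frac{\theta\tau}2\Big)\|\boldsymbol q\|^2\ge\frac\tau2\|\boldsymbol q\|^2 .
$$

Hence

$$
\begin{aligned}
\|\boldsymbol v-\boldsymbol m^*\|^2-(1-\rho\tau)\|\boldsymbol m-\boldsymbol m^*\|^2
&=2\tau\Big[\langle\boldsymbol q,\boldsymbol m^*-\boldsymbol m\rangle+\frac\rho2\|\boldsymbol m^*-\boldsymbol m\|^2+\frac\tau2\|\boldsymbol q\|^2\Big]\\
&\overset{(a)}{\le}2\tau\big[L_n(\boldsymbol m^*)-L_n(\boldsymbol v)\big]\\
&\overset{(b)}{\le}\theta\tau\|\boldsymbol m^*-\boldsymbol m_n^*\|^2\le2\tau\Gamma .
\end{aligned} \tag{5}
$$

In (a), Assumption 3 bounds the first two terms in the bracket by $L_n(\boldsymbol m^*)-L_n(\boldsymbol m)$, and the preceding display bounds the third. In (b), we use $L_n(\boldsymbol v)\ge L_n(\boldsymbol m_n^*)$ and Assumption 2 at $\boldsymbol m_n^*$, where the gradient vanishes. The last inequality follows from (1) and $\|\cdot\|^2\le d\|\cdot\|_\infty^2$.

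*The noise.* We have $\boldsymbol u_n=\boldsymbol v-\tau(\boldsymbol g_n-\boldsymbol q)-\frac{\tau G}H\boldsymbol r$. Given $\boldsymbol m$, the first term is constant and the other two are independent with zero mean. All cross terms therefore vanish, and Assumption 1 gives

$$
\mathbb E\|\boldsymbol u_n-\boldsymbol m^*\|^2\le\mathbb E\|\boldsymbol v-\boldsymbol m^*\|^2+\tau^2\vartheta^2+\frac{\tau^2G^2}{H^2}\,\mathbb E\|\boldsymbol r\|^2 . \tag{6}
$$

The receiver noise has zero mean and is independent of the jamming signals. By the Cauchy–Schwarz inequality, $\mathbb E\|\boldsymbol e_k\|^2=d$ and $|\mathcal J|\le N$,

$$
\mathbb E\|\boldsymbol r\|^2\le\Big(\sum_{k\in\mathcal J}p_{k,B}^2\Big)\sum_{k\in\mathcal J}\frac{\mathbb E\|\boldsymbol e_k\|^2}{d}+d\sigma_B\le H^2\Psi . \tag{7}
$$

Inserting (5) and (7) into (6) and averaging over $n$ proves the bound with the term $2\tau\Gamma$. If $\tau\ge1/\varrho$, then $2\tau\Gamma\le2\varrho\tau^2\Gamma$, which gives (3). ∎

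## Appendix B: Proof of Corollary 1

We adapt the standard induction used in [1], [6]. Put $\Omega^t=\mathbb E\|\boldsymbol m^t-\boldsymbol m^*\|^2$, $\mu=2\theta/\rho$ and $s=t+\mu$. Assumptions 2 and 3 imply $\rho\le\theta$, so $s\ge2$. Since $\tau^t=2/(\rho s)\le1/\theta$, the last statement of Theorem 1 gives

$$
\Omega^{t+1}\le\Big(1-\frac2s\Big)\Omega^t+\frac{4\Gamma}{\rho s}+\frac{4V}{\rho^2s^2},\qquad 0\le t<T. \tag{8}
$$

We claim that

$$
\Omega^t\le\frac{2\Gamma}{\rho}+\frac{4V}{\rho^2s}+\frac{\mu^2\Omega^0}{s^2},\qquad 0\le t\le T. \tag{9}
$$

This holds at $t=0$, where $s=\mu$. If it holds at some $t<T$, then (8) yields

$$
\Omega^{t+1}\le\frac{2\Gamma}{\rho}+\frac{4V}{\rho^2}\cdot\frac{s-1}{s^2}+\mu^2\Omega^0\,\frac{s-2}{s^3}.
$$

Because $(s-1)(s+1)\le s^2$ and $(s-2)(s+1)^2=s^3-3s-2\le s^3$, the claim holds at $t+1$.

Finally, averaging Assumption 2 over the devices and using $\nabla L(\boldsymbol m^*)=0$ gives $\mathbb E[L(\boldsymbol m^T)]-L(\boldsymbol m^*)\le\frac\theta2\Omega^T$. The corollary follows from (9) with $s=(\rho T+2\theta)/\rho$. ∎
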